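\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}
\def\cF{\mathcal F}\def\cU{\mathcal U}\def\cN{\mathcal N}
\def\cT{\mathcal T}\def\cR{\mathcal R}\def\cX{\mathcal X}
\def\sP{\mathscr P}\def\e{\varepsilon}\def\1{\mathbf 1}

\title{\bf Uniformly Convex Stochastic Control Problems with Random Coefficients:\\ Sharp Complexity of Sequential Linear-Quadratic Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Newton's method and its relatives solve a nonlinear control problem through a sequence of linear-quadratic (LQ) problems. For a stochastic system, these LQ problems have random coefficients and may be indefinite. We determine how many of them are needed to find the optimal control within $\e$ in mean square. The horizon is finite, the control is unconstrained and enters the state equation additively, the data are smooth and random, and the cost functional is uniformly convex. A method is any deterministic rule that sees the cost only through second-order expansions along trajectories. The worst-case number has exact order $\log\log(1/\e)$ for additive noise, $\sqrt{\log(1/\e)}$ when the noise may depend on the state, and $\log(1/\e)$ when it may depend on the control. In the last case every method fails to converge superlinearly on some arbitrarily small smooth perturbation of one scalar LQ problem. However, if the running cost is quadratic in the control, a Newton iteration that re-plans on a rare event before each step converges with order greater than one. The expected number of LQ problems met by a sample path then has the optimal order $\log\log(1/\e)$.

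\medskip
\noindent{\bf Keywords.} stochastic optimal control, random coefficient, controlled diffusion, uniform convexity, Newton's method, oracle complexity.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49M15, 49N10, 90C60.

\section{Introduction}

Let $(\Omega,\cF,\mathbb F,\P)$ be a complete filtered probability space carrying a one-dimensional Brownian motion $W$ whose augmented natural filtration is $\mathbb F=\{\cF_t\}$. Fix $T>0$. Let $\cU$ be the Hilbert space of progressively measurable $\R^m$-valued processes with $\|u\|^2=\E\int_0^T|u|^2dt<\infty$. A control $u\in\cU$ drives the $\R^n$-valued state equation
\begin{equation}\label{state}
dX=[b(t,X)+B(t)u]\,dt+[\sigma(t,X)+D(t)u]\,dW,\qquad X(0)=x_0,
\end{equation}
and has the cost
\[
J(u)=\E\Big[g(X(T))+\int_0^Tf(t,X(t),u(t))\,dt\Big].
\]
The data $b,\sigma,B,D,f$ are progressively measurable and $g$ is $\cF_T$-measurable. Matrices and derivatives are measured in operator norm. For constants $L,\delta>0$ we assume the following.
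\begin{itemize}
\item[\bf(A1)] $|x_0|,|B|,|D|\le L$. The maps $b,\sigma$ are $C^2$ in $x$. Their values at $0$ and their first and second derivatives are bounded by $L$, and their second derivatives are $L$-Lipschitz.
\item[\bf(A2)] $f$ is $C^2$ in $(x,u)$ and $g$ is $C^2$ in $x$. Their values and gradients at the origin are bounded by $L$. Their Hessians are bounded by $L$ and $L$-Lipschitz. Moreover, either (a) $b,\sigma$ are affine in $x$, or (b) $|f_x|,|g_x|\le L$.
\item[\bf(A3)] The functional $u\mapsto J(u)-\frac\delta2\|u\|^2$ is convex.
\end{itemize}
Neither $f$ nor $g$ has to be convex. For some results we add that the running cost is quadratic in the control, in the following sense.
\begin{itemize}
\item[\bf(A4)] $f_u$ is affine in $(x,u)$.
\end{itemize}

{\bf Problem (SC).} Find the unique $\bar u\in\cU$ that minimizes $J$.

\medskip
The usual way to compute $\bar u$ is to expand the data to second order along the current trajectory, solve the resulting LQ problem, and repeat. The weighting matrices of this LQ problem are Hessians evaluated along a random trajectory. So they are random even for deterministic data, and they are indefinite in general. We ask how many such problems have to be solved.

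\begin{definition}\label{def}
A {\it query} consists of a stopping time $\tau\le T$ and a progressively measurable pair $(\mathsf x,\mathsf u)$, which need not satisfy \eqref{state}. Its {\it answer} consists of the value, gradient and Hessian of $f(t,\cdot)$ at $(\mathsf x(t),\mathsf u(t))$ for $t\in[\tau,T]$, and of $g$ at $\mathsf x(T)$, on the event $\{\tau<T\}$ and up to null sets.

A {\it sequential LQ method} is a deterministic rule that knows \eqref{state} and the constants. From the first $k$ answers it produces a control $u_k$, and then it either stops or makes another query. Once it stops, $u_k$ no longer changes. The {\it depth} of a run is the number of its queries. Its {\it work} is $\sum_i\P(\tau_i<T)$, where the $\tau_i$ are the stopping times of the queries.
\end{definition}

An answer supplies the data of one LQ problem on $[\tau,T]$, and any computation with these data is free. The definition covers gradient and Newton methods, line searches, trust regions, sequential quadratic programming, and the versions of differential dynamic programming that use quadratic models. These methods take $\tau=0$, so that work equals depth. In general the work is the expected number of LQ problems in which a sample path takes part.

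The LQ problem with random coefficients goes back to Bismut \cite{Bis}, and Tang \cite{Tang} solved its Riccati equation for definite weights. The study of indefinite control weights began with Chen, Li and Zhou \cite{CLZ}. Sun, Li and Yong \cite{SLY} identified uniform convexity as the right hypothesis for deterministic coefficients. Our starting point is the paper of Sun, Xiong and Yong \cite{SXY}. For bounded random coefficients, they proved that uniform convexity yields a solution of the Riccati equation and a feedback form of the optimal control. Extensions to jumps and to degenerate costs are given in \cite{DWXZ,ZYM}. It is stressed in \cite{SXY} that the feedback gain may be unbounded when $D\ne0$. We shall see that this feature limits what LQ theory can do for nonlinear problems.

For deterministic systems, Newton's method and differential dynamic programming converge quadratically near a nondegenerate solution \cite{JM,MY,FZ}, so about $\log\log(1/\e)$ LQ problems suffice. Stochastic versions with state- and control-dependent noise were proposed in \cite{TL,TTT}. The closest convergence theorem is due to Gobet and Grangereau \cite{GG}. They proved quadratic convergence in a space of bounded processes when the state equation is an ordinary differential equation with random coefficients. Such spaces are not preserved once the state or the control enters the diffusion. For gradient and successive approximation methods, see \cite{KSS,RSZ,JL}. We know of no earlier sharp complexity bounds for Problem (SC) with multiplicative noise.

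Under (A1)--(A3) we prove the following. The lower bounds are worst-case statements over random costs, with $L\ge6$ and $\delta\le1/2$.
\begin{itemize}
\item The least depth that guarantees $\|u-\bar u\|\le\e$ has exact order $\log(1/\e)$. It has order $\sqrt{\log(1/\e)}$ if $D=0$, and order $\log\log(1/\e)$ if in addition $\sigma$ does not depend on $x$ (Theorem \ref{main}).
\item With a controlled diffusion, the obstruction is present arbitrarily close to the LQ case. There is a scalar LQ problem with positive weights such that every method converges at best linearly after a suitable small smooth bump is added to the terminal cost (Theorem \ref{chain}).
\item Under (A4), re-planning restores fast convergence for arbitrary $D$. An iteration of work at most $3$ converges with order $1+\alpha>1$ (Theorem \ref{replan}). The total work has order $\log\log(1/\e)$. This order is optimal, and (A4) cannot be omitted (Theorem \ref{main}).
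\end{itemize}

Several ideas come from elsewhere. The passage from convexity at time $0$ to conditional convexity at stopping times follows \cite[Sections 4--5]{SXY}. The re-planning step combines a stopping argument of Calder\'on--Zygmund type \cite{Gun} with the idea of nonlinear elimination \cite{LRW}. It plays the role of the smoothing step in Newton methods with a norm gap \cite{Ulb}. The gain of integrability is Gehring's argument \cite{Geh}, whose martingale form appears in \cite{Kaz}. Resisting oracles and chains of hidden variables are classical in optimization \cite{NY,ASS}. Here a single query tests a different point for each $\omega$, and we handle this with a potential in the manner of Erd\H os and Selfridge \cite{ES}.

Sections \ref{pre} and \ref{steps} contain the basic estimates. Sections \ref{sec-replan} and \ref{sec-D0} analyze the two algorithms, and Section \ref{sec-chain} constructs the hard perturbation. The complexity theorem is proved in Section \ref{sec-main}. Section \ref{sec-ex} shows that the plain Newton method need not converge locally even for deterministic data, and Section \ref{sec-end} discusses the scope of the results.

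\section{Preliminaries}\label{pre}

The letters $K,c$ denote positive constants that depend only on $T,n,m,L,\delta$ and may change from line to line. Stopping times take values in $[0,T]$. We write $\E_\tau=\E[\,\cdot\,|\cF_\tau]$, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $[\![\cdot,\cdot]\!]$ for the inner product of $\cU$. Put
\[
y^*=\sup_{0\le t\le T}|y(t)|,\qquad [v]_\tau=\Big(\E_\tau\int_\tau^T|v|^2dt\Big)^{1/2},\qquad \mu(a)=\min\{a,a^2\}\quad(a\ge0).
\]
Since the filtration is Brownian, $[v]_t^2$ is a continuous supermartingale. The function $\mu$ is increasing and $2$-Lipschitz, and $\mu(a+a')\le4\mu(a)+4\mu(a')$. If a map $\varphi$ has a bounded Lipschitz derivative, then
\begin{equation}\label{taylor}
|\varphi(z+w)-\varphi(z)-\varphi'(z)w|\le K\mu(|w|).
\end{equation}

We use the standard estimates \cite{YZ} in conditional form, obtained by multiplying the equations by indicators of sets in $\cF_\tau$. If the drift and diffusion of an It\^o process $y$ are bounded by $K(|y|+|v|)$, then
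\begin{equation}\label{fwd}
\E_\tau\sup_{[\tau,T]}|y|^2\le K\big(|y(\tau)|^2+[v]_\tau^2\big).
\end{equation}
If $(Y,Z)$ solves a linear backward stochastic differential equation (BSDE) with bounded coefficients and free term $v$, then
\begin{equation}\label{bwd}
\E_\tau\sup_{[\tau,T]}|Y|^2+[Z]_\tau^2\le K\big(\E_\tau|Y(T)|^2+[v]_\tau^2\big).
\end{equation}

\begin{lemma}\label{carleson}
{\rm(i)} If $[h]_\theta\le a$ for all stopping times $\theta$ and $y$ is continuous and adapted, then $[hy]_\tau^2\le a^2\E_\tau\sup_{[\tau,T]}|y|^2$.

{\rm(ii)} If $[v]_\theta^2\le\E_\theta\xi$ for all stopping times $\theta$, then $\|\int_0^T|v|^2dt\|_p\le p\|\xi\|_p$ for $p\ge1$.
\end{lemma}

\begin{proof}
With $M(t)=\sup_{[\tau,t]}|y|^2$ we have
\[
\int_\tau^Th^2M\,dt=M(\tau)\int_\tau^Th^2dt+\int_\tau^T\Big(\int_t^Th^2ds\Big)dM(t).
\]
Optional projection gives (i). Part (ii) is the Garsia--Neveu lemma \cite[Chapter VI]{DM}.
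\end{proof}

\section{Gradient Steps and Newton Steps}\label{steps}

In this section (A1)--(A3) hold. Let $H(t,x,u,Y,Z)=\langle Y,b(t,x)\rangle+\langle Z,\sigma(t,x)\rangle+f(t,x,u)$. The adjoint equation of a control $u$ with state $X$ is
\[
dY=-H_x(t,X,u,Y,Z)\,dt+Z\,dW,\qquad Y(T)=g_x(X(T)).
\]
By the usual duality, the gradient of $J$ is
\[
F(u)=f_u(\cdot,X,u)+B^\top Y+D^\top Z.
\]
Hence $F(\bar u)=0$, and (A3) reads
\begin{equation}\label{mono}
[\![F(u')-F(u),u'-u]\!]\ge\delta\|u'-u\|^2.
\end{equation}
For a pair of controls $(u,u')$ we write $e=u'-u$ and $y=X'-X$. In case (a) of (A2), put $h^u=1$ and $\Delta=0$. Otherwise put
\[
h^u=1+|Y|+|Z|,\qquad \Delta=|Y'-Y|+|Z'-Z|\le h^u+h^{u'}.
\]
In both cases $[h^u]_\tau\le K$ for all $u$ and $\tau$, by \eqref{bwd}.

\begin{lemma}\label{lip}
For every stopping time $\tau$,
\begin{equation}\label{est}
\E_\tau\sup_{[\tau,T]}|y|^2+|Y'(\tau)-Y(\tau)|^2+[\Delta]_\tau^2+[F(u')-F(u)]_\tau^2\le K\big(|y(\tau)|^2+[e]_\tau^2\big).
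\end{equation}
Consequently, for $p\ge1$,
\begin{equation}\label{gar}
\Big\|\int_0^T\Delta^2dt\Big\|_p\le Kp\,\Big\|(y^*)^2+\int_0^T|e|^2dt\Big\|_p.
\end{equation}
\end{lemma}

\begin{proof}
Apply \eqref{fwd} to $y$. The pair $(Y'-Y,Z'-Z)$ solves a linear BSDE with coefficients $b_x(X'),\sigma_x(X')$. Its terminal value is bounded by $K|y(T)|$ and its free term by $K(h^u|y|+|e|)$. So \eqref{bwd} and Lemma \ref{carleson}(i) give \eqref{est}. Lemma \ref{carleson}(ii) then gives \eqref{gar}.
\end{proof}

Fix $L_0\ge\max\{L,2\delta\}$ such that \eqref{est} holds with $K=L_0^2$. Define the {\it gradient step} $\cT$ and the number $q\in(0,1)$ by
\[
\cT u=u-\beta F(u),\qquad\beta=\delta/L_0^2,\qquad q=(1-\delta^2/L_0^2)^{1/2}.
\]
One query with stopping time $\tau$ determines $\cT u$ on $[\tau,T]$.

\begin{proposition}\label{contr}
For every stopping time $\tau$,
\begin{align}
[\cT u'-\cT u]_\tau&\le q[e]_\tau+K|y(\tau)|,\label{c1}\\
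[e]_\tau&\le K\big(|y(\tau)|+[F(u')-F(u)]_\tau\big).\label{c2}
\end{align}
If $D=0$, then also, almost everywhere on $[0,T]\times\Omega$,
\begin{align}
|\cT u'-\cT u|&\le q|e|+K\big(|y|+[e]\big),\label{c3}\\
|e|&\le K\big(|y|+|F(u')-F(u)|+[F(u')-F(u)]\big).\label{c4}
\end{align}
\end{proposition}

\begin{proof}
Let $v=u+e\1_{[\tau,T]}$, and for $\Gamma\in\cF_\tau$ let $v_\Gamma=u+e\1_\Gamma\1_{[\tau,T]}$. By \eqref{est}, $F(v_\Gamma)=F(v)$ on $\Gamma$ after $\tau$. Applying \eqref{mono} to $(u,v_\Gamma)$ for all $\Gamma$ gives
\[
\E_\tau\int_\tau^T\langle F(v)-F(u),e\rangle\,dt\ge\delta[e]_\tau^2.
\]
Also $[F(v)-F(u)]_\tau\le L_0[e]_\tau$. Expanding the square, we get $[\cT v-\cT u]_\tau\le q[e]_\tau$. Since $u'=v$ after $\tau$, \eqref{est} gives $[\cT u'-\cT v]_\tau\le K|y(\tau)|$. This proves \eqref{c1}.

Let $D=0$. We claim that, almost everywhere,
\begin{equation}\label{leg}
\langle f_u(t,X,u+a)-f_u(t,X,u),a\rangle\ge\delta|a|^2\qquad\text{for all }a\in\R^m.
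\end{equation}
Consider the pair $(u,u+a\1_N)$, where $N\subset I\times\Omega$ is progressively measurable and $I$ is an interval. Let $|N|$ be its $dt\otimes d\P$ measure. By \eqref{est}, the differences of the states and of the adjoint processes $Y$ have second moments at most $K|a|^2|N|$ at each time. So \eqref{mono} shows that the integral over $N$ of the left side of \eqref{leg} is at least $(\delta-K|I|^{1/2})|a|^2|N|$. Cut an arbitrary progressively measurable set along a fine partition of $[0,T]$ and sum. This proves \eqref{leg} for fixed $a$, and then for all $a$ by continuity.

Now \eqref{leg} gives $|e-\beta(f_u(X,u')-f_u(X,u))|\le q|e|$. The remaining part of $F(u')-F(u)$ is bounded by $K(|y|+|Y'-Y|)$, so \eqref{est} yields \eqref{c3}. Finally, \eqref{c2} and \eqref{c4} follow from the identity $e=\cT u'-\cT u+\beta(F(u')-F(u))$.
\end{proof}

Next we linearize. With all derivatives evaluated along $(X,u,Y,Z)$, let
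\[
\left\{\begin{aligned}
dX_1&=(b_xX_1+Be)\,dt+(\sigma_xX_1+De)\,dW,&&X_1(0)=0,\\
dY_1&=-(b_x^\top Y_1+\sigma_x^\top Z_1+H_{xx}X_1+f_{xu}e)\,dt+Z_1\,dW,\quad&&Y_1(T)=g_{xx}X_1(T),
\end{aligned}\right.
\]
and put $\cN(u)e=f_{uu}e+f_{ux}X_1+B^\top Y_1+D^\top Z_1$. Since $|H_{xx}|\le Kh^u$, the operator $\cN(u)$ is bounded on $\cU$. By It\^o's formula it is the self-adjoint operator of the LQ cost
\[
\E\Big[\langle g_{xx}X_1(T),X_1(T)\rangle+\int_0^T\big(\langle H_{xx}X_1,X_1\rangle+2\langle f_{ux}X_1,e\rangle+\langle f_{uu}e,e\rangle\big)dt\Big].
\]
When $\sigma$ is affine in $x$, the weights are bounded and this is the cost studied in \cite{SXY}.

\begin{lemma}\label{rem}
Let $r=F(u')-F(u)-\cN(u)e$, $\tilde y=y-X_1$, and
\[
\Xi=(\tilde y^*)^2+\mu(y^*)^2+\int_0^T\big(\mu(|e|)^2+(1\wedge|y|)^2\Delta^2\big)dt.
\]
Then $\E(\tilde y^*)^2\le K\E\mu(y^*)^2$ and $\|r\|^2\le K\E\Xi$. Under {\rm(A4)} the term $\mu(|e|)^2$ may be deleted from $\Xi$. If $D=0$, then $|r(t)|^2\le K(|e(t)|^4+\E_t\Xi)$.
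\end{lemma}

\begin{proof}
Put $\tilde Y=Y'-Y-Y_1$ and $\tilde Z=Z'-Z-Z_1$. Subtracting the equations gives
\begin{align}
d\tilde y&=(b_x\tilde y+r_b)\,dt+(\sigma_x\tilde y+r_\sigma)\,dW,\qquad\tilde y(0)=0,\label{ty}\\
d\tilde Y&=-(b_x^\top\tilde Y+\sigma_x^\top\tilde Z+H_{xx}\tilde y+r_H)\,dt+\tilde Z\,dW,\qquad\tilde Y(T)=g_{xx}\tilde y(T)+r_g,\nonumber\\
r&=f_{ux}\tilde y+B^\top\tilde Y+D^\top\tilde Z+r_f.\nonumber
\end{align}
By \eqref{taylor}, and because $b_x,\sigma_x$ are bounded and Lipschitz,
\begin{gather*}
|r_b|+|r_\sigma|\le K\mu(|y|),\qquad|r_g|\le K\mu(|y(T)|),\qquad|r_f|\le K\big(\mu(|y|)+\mu(|e|)\big),\\
|r_H|\le K\big(h^u\mu(|y|)+\mu(|e|)+(1\wedge|y|)\Delta\big).
\end{gather*}
Under (A4), $f$ is a quadratic polynomial plus a function of $x$, so the terms $\mu(|e|)$ are absent. Estimate \eqref{fwd} bounds $\tilde y$. Estimate \eqref{bwd} and Lemma \ref{carleson}(i) give $|\tilde Y(t)|^2+[\tilde Z]_t^2\le K\E_t\Xi$. All assertions follow.
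\end{proof}

\begin{proposition}\label{coer}
For every $u\in\cU$ we have $\cN(u)\ge\delta I$. If $D=0$, then
\begin{equation}\label{c5}
|e|\le K\big(|X_1|+|\cN(u)e|+[\cN(u)e]\big)\qquad\text{for all }e\in\cU.
\end{equation}
\end{proposition}

\begin{proof}
Take $u'=u+sv$ with $v$ bounded. Then $\|y^*\|_4=O(s)$, so \eqref{gar} with $p=2$ gives $\E\Xi=O(s^4)$. Thus $\cN(u)v$ is the derivative of $F$ in the direction $v$. By \eqref{mono} and density, $\cN(u)\ge\delta I$. The proofs of Lemma \ref{lip} and Proposition \ref{contr} now apply to the map $e\mapsto\cN(u)e$, with $(X_1,Y_1,Z_1)$ in place of the differences. This gives \eqref{c5}.
\end{proof}

The {\it Newton step} $u^+=u-\cN(u)^{-1}F(u)$ is therefore well defined. It requires one query. With $r$ taken for the pair $(u,\bar u)$, it satisfies
\begin{equation}\label{newt}
\cN(u)(u^+-\bar u)=r.
\end{equation}

\section{Newton's Method with Re-planning}\label{sec-replan}

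The remainder in \eqref{newt} is of second order only where the error is small. An error that is small in $\cU$ may be large on a rare event. We remove that part before taking the Newton step.

Given $u$ with $0<\rho:=\|F(u)\|\le1/2$, define $\mathcal Su$ as follows.
\begin{enumerate}
\item Put $\nu=\lceil\log\rho/\log q\rceil$, $\lambda=\rho\sqrt\nu$, and $\tau=\inf\{t:[F(u)]_t\ge\lambda\}\wedge T$.
\item Starting from $u$, apply $\nu$ times the map $v\mapsto v-\beta\1_{[\tau,T]}F(v)$. Call the result $\tilde u$.
\item Let $\mathcal Su$ be the Newton step from $\tilde u$.
\end{enumerate}

\begin{theorem}\label{replan}
Let {\rm(A1)--(A4)} hold. There is $\alpha>0$, depending only on $T,n,m,L,\delta$, such that whenever $0<\|F(u)\|\le1/2$,
\[
\|F(\mathcal Su)\|\le K\|F(u)\|^{1+\alpha},
\]
and computing $\mathcal Su$ takes work at most $3$. Consequently, for small $\e$, one method finds a control within $\e$ of $\bar u$ with work at most $K\log\log(1/\e)$ and depth at most $K\log(1/\e)$.
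\end{theorem}

The proof needs one lemma. It turns a conditional bound on the gradient into a moment of order greater than two.

\begin{lemma}\label{gehring}
Let {\rm(A1)--(A3)} hold. There is $p\in(2,3]$, depending only on $T,n,m,L,\delta$, with the following property. If $\lambda>0$ and $[F(v)]_\theta\le\lambda$ for all stopping times $\theta$, then the pair $(v,\bar u)$ satisfies
\[
\E\mu(y^*)^2+\E\Big[(1\wedge y^*)^2\int_0^T\Delta^2dt\Big]\le K\lambda^p.
\]
\end{lemma}

\begin{proof}
By \eqref{est} and \eqref{c2}, there is $K_1\ge1$ such that
\begin{equation}\label{g1}
\E_\theta\sup_{[\theta,T]}|y|^2+[\Delta]_\theta^2\le K_1\big(|y(\theta)|^2+\lambda^2\big).
\end{equation}
For $a\ge\lambda$, let $\theta$ be the first time that $|y|=a$, or $T$ if there is none. Integrating \eqref{g1} over $\{y^*\ge a\}\in\cF_\theta$ gives
\[
\psi(a):=\E\big((y^*)^2-a^2\big)^+\le2K_1a^2\P(y^*\ge a)=-K_1a\psi'(a)\qquad\text{for a.e. }a\ge\lambda.
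\]
So $a^{1/K_1}\psi(a)$ is nonincreasing on $[\lambda,\infty)$. Also $\psi(\lambda)\le K_1\lambda^2$, by \eqref{g1} with $\theta=0$. Therefore
\[
\P(y^*\ge2a)\le\frac{\psi(a)}{3a^2}\le K(\lambda/a)^{2+1/K_1}.
\]
With $p=2+1/(2K_1)$, it follows that $\E\mu(y^*)^2\le\E(y^*)^p\le K\lambda^p$.

Lemma \ref{carleson}(ii) and \eqref{g1} give $\|\int_0^T\Delta^2dt\|_{p/2}\le K\lambda^2$. Since $2p/(p-2)\ge p$,
\[
\|(1\wedge y^*)^2\|_{p/(p-2)}\le\big(\E(y^*)^p\big)^{(p-2)/p}\le K\lambda^{p-2}.
\]
H\"older's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{replan}]
{\it Step 1: the work.} The supermartingale $[F(u)]_t^2$ starts at $\rho^2\le\lambda^2$. Hence $\P(\tau<T)\le\rho^2/\lambda^2=1/\nu$, and $[F(u)]_t\le\lambda$ for $t\le\tau$. The $\nu$ gradient steps thus take work at most $1$. Computing $F(u)$ and the Newton step takes one query each.

{\it Step 2: exact re-planning.} By \eqref{c1}, the map in item 2 is a $q$-contraction on the controls that agree with $u$ before $\tau$. Its fixed point $\hat u$ satisfies $F(\hat u)=0$ on $[\tau,T]$. By \eqref{c2}, $[\hat u-u]_\tau\le K[F(u)]_\tau$. Hence
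\begin{equation}\label{close}
[\hat u-u]_\tau\le K\lambda,\qquad\|\tilde u-\hat u\|\le Kq^\nu\rho\le K\rho^2.
\end{equation}
Let $\theta$ be a stopping time. On $\{\theta\ge\tau\}$ we have $[F(\hat u)]_\theta=0$. On $\{\theta<\tau\}$ the states of $u$ and $\hat u$ agree at $\theta$, so \eqref{est} gives
\[
[F(\hat u)]_\theta\le[F(u)]_\theta+K\big(\E_\theta[\hat u-u]_\tau^2\big)^{1/2}\le K\lambda.
\]
Thus Lemma \ref{gehring} applies to $\hat u$, with $K\lambda$ in place of $\lambda$.

{\it Step 3: the Newton step.} Let $(y,\Delta)$, $(\hat y,\hat\Delta)$ and $(y_0,\Delta_0)$ belong to the pairs $(\tilde u,\bar u)$, $(\hat u,\bar u)$ and $(\tilde u,\hat u)$. Then
\[
\mu(y^*)\le\mu(\hat y^*)+2y_0^*,\qquad(1\wedge|y|)\Delta\le(1\wedge\hat y^*)\hat\Delta+(h^{\hat u}+h^{\bar u})|y_0|+\Delta_0.
\]
By \eqref{est}, \eqref{close} and Lemma \ref{carleson}(i), the terms with index $0$ have $L^2$ norm at most $K\rho^2$. Lemmas \ref{rem} and \ref{gehring} and identity \eqref{newt} now give
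\[
\|F(\mathcal Su)\|\le L_0\|\mathcal Su-\bar u\|\le K(\lambda^{p/2}+\rho^2).
\]
Since $\nu\le K\log(1/\rho)$, the right side is at most $K\rho^{1+\alpha}$ with $\alpha=(p-2)/4$.

{\it Step 4: iteration.} We have $\|F(0)\|\le K$. So a bounded number of gradient steps from $0$ makes $\rho$ so small that further applications of $\mathcal S$ satisfy $\rho_{j+1}\le\rho_j^{1+\alpha/2}$. Stop when $\rho_j\le\delta\e$; by \eqref{mono} the error is then at most $\e$. This takes at most $K\log\log(1/\e)$ applications. The $j$-th has depth at most $K\log(1/\rho_j)$. These bounds grow at least geometrically, so their sum is at most $K\log(1/\e)$.
\end{proof}

\section{Superlinear Convergence for an Uncontrolled Diffusion}\label{sec-D0}

When $D=0$, all moments are available, and the depth can be reduced as well.

\begin{theorem}\label{D0}
Let {\rm(A1)--(A3)} hold and $D=0$. Let $u_{k,j}$ be obtained from $0$ by $k$ gradient steps followed by $j$ Newton steps. Then
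\begin{equation}\label{r1}
\|u_{k,j}-\bar u\|\le\exp\big(2^j(K2^j-ck)\big).
\end{equation}
If in addition $\sigma$ does not depend on $x$, then
\begin{equation}\label{r2}
\|u_{k,j}-\bar u\|\le\exp\big(2^j(K(j+1)-ck)\big).
\end{equation}
\end{theorem}

For $p\ge2$ put $\|v\|_{(p)}=\operatorname{ess\,sup}_t\|v(t)\|_p$. Minkowski's inequality gives $\|[v]\|_{(p)}\le\sqrt T\|v\|_{(p)}$. We write $\kappa(p)$ for any quantity bounded by $e^{Kp}$, and bounded by $p^K$ when $\sigma$ does not depend on $x$.

\begin{lemma}\label{mom}
Let $d\zeta=\mathsf a\,dt+\mathsf b\,dW$ and $\zeta(0)=0$ in a Euclidean space of any dimension, with $|\mathsf a|+|\mathsf b|\le K(|\zeta|+v)$. Then $\|\zeta^*\|_p\le e^{Kp}\|v\|_{(p)}$. If $\mathsf b=0$, then $\|\zeta^*\|_p\le K\|v\|_{(p)}$.
\end{lemma}

\begin{proof}
The drift of $|\zeta|^p$ is at most $Kp^2(|\zeta|^p+v^p)$. Localization and Gronwall's inequality give $\|\zeta\|_{(p)}^p\le e^{Kp^2}\|v\|_{(p)}^p$. The Burkholder--Davis--Gundy inequality gives $\|\zeta^*\|_p\le Kp(\|\zeta\|_{(p)}+\|v\|_{(p)})$. No constant depends on the dimension. If $\mathsf b=0$, then $\zeta^*\le K\int_0^Tv\,dt$ pathwise.
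\end{proof}

If $D=0$ and $\sigma$ does not depend on $x$, then $y$, $X_1$ and $\tilde y$ have no martingale part. So, in both cases of the theorem, Lemma \ref{mom} with \eqref{c4} and \eqref{c5} gives
\begin{equation}\label{res}
\|y^*\|_p\le\kappa(p)\|e\|_{(p)},\quad\ \|e\|_{(p)}\le\kappa(p)\|F(u')-F(u)\|_{(p)},\quad\ \|e\|_{(p)}\le\kappa(p)\|\cN(u)e\|_{(p)}.
\end{equation}
The point of the next lemma is that the rate does not depend on $p$.

\begin{lemma}\label{grad}
Under the assumptions of Theorem \ref{D0}, $\|u_{k,0}-\bar u\|_{(p)}\le\kappa(p)e^{-ck}$ for all $k\ge0$ and $p\ge2$.
\end{lemma}

\begin{proof}
Let $(e_i,y_i)$ belong to the pair $(\bar u,u_{i,0})$, and put $q_1=(1+q)/2$. Form the vectors
\[
\mathbf e=(q_1^{-i}e_i)_{0\le i\le k},\qquad\mathbf y=(q_1^{-i}y_i)_{0\le i\le k},\qquad\mathbf a=(q_1^{-i}[e_i])_{0\le i\le k}.
\]
Since $\cT\bar u=\bar u$, inequalities \eqref{c1} and \eqref{c3} give
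\[
|\mathbf a|\le[e_0]+\frac q{q_1}|\mathbf a|+K|\mathbf y|,\qquad|\mathbf e|\le|e_0|+\frac q{q_1}|\mathbf e|+K(|\mathbf y|+|\mathbf a|).
\]
Thus $|\mathbf e|\le K(|\bar u|+[\bar u]+|\mathbf y|)$. The drift of $\mathbf y$ is bounded by $K(|\mathbf y|+|\mathbf e|)$ and its diffusion by $K|\mathbf y|$. Lemma \ref{mom} gives $\|\mathbf e\|_{(p)}\le\kappa(p)\|\bar u\|_{(p)}$.

Let $X^0$ be the state of the control $0$. By \eqref{fwd} and \eqref{bwd}, $|F(0)|\le K(1+|X^0|)$. Apply Lemma \ref{mom} to $X^0-x_0$, or to $X^0-x_0-\int_0^\cdot\sigma\,dW$ when $\sigma$ does not depend on $x$. This gives $\|X^0\|_{(p)}\le\kappa(p)$. Hence $\|\bar u\|_{(p)}\le\kappa(p)$ by \eqref{res}. Take $c=\log(1/q_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{D0}]
Consider a Newton step from $u$, and the pair $(u,\bar u)$. By \eqref{ty} and Lemma \ref{mom}, $\|\tilde y^*\|_p\le\kappa(p)\|y^*\|_{2p}^2$. So \eqref{gar} and \eqref{res} give
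\[
\|\Xi^{1/2}\|_p\le\|\tilde y^*\|_p+\|y^*\|_{2p}^2+\sqrt T\|e\|_{(2p)}^2+\|y^*\|_{2p}\Big\|\int_0^T\Delta^2dt\Big\|_p^{1/2}\le\kappa(p)\|e\|_{(2p)}^2.
\]
The last assertion of Lemma \ref{rem}, with \eqref{newt} and \eqref{res}, yields
\[
\|u^+-\bar u\|_{(p)}\le\kappa(p)\|u-\bar u\|_{(2p)}^2.
\]
Thus each Newton step squares the error and halves the exponent. Start from Lemma \ref{grad} with $p=2^{j+1}$ and iterate $j$ times:
\[
\log\|u_{k,j}-\bar u\|_{(2)}\le\sum_{i=0}^j2^i\log\kappa(2^{i+1})-ck2^j.
\]
The sum is at most $K4^j$ in general, and at most $K(j+1)2^j$ when $\kappa(p)\le p^K$. Finally, $\|\cdot\|\le\sqrt T\|\cdot\|_{(2)}$.
\end{proof}

\section{Failure of Superlinear Convergence for a Controlled Diffusion}\label{sec-chain}

Fix $\chi\in C_c^\infty(-3,3)$ with $\chi(x)=x$ on $[-2,2]$. We consider the scalar problems
\begin{equation}\label{hard}
\begin{gathered}
dX=D(t)u\,dW,\qquad X(0)=0,\\
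J(u)=\E\Big[\frac12GX(T)^2+\mathsf s\,\chi(X(T)-\mathsf z)+\frac12\int_0^Tu^2dt\Big].
\end{gathered}
\end{equation}

\begin{theorem}\label{chain}
There are a progressively measurable $D$ with values in $\{0,1\}$, an $\cF_T$-measurable $G$ with values in $\{1,41/8\}$, and $\eta_0\in(0,1)$ with the following property. For every $\eta\in(0,\eta_0]$ and every sequential LQ method, there are $\cF_T$-measurable $\mathsf s,\mathsf z$ with $|\mathsf s|\le\eta$ such that, on problem \eqref{hard},
\[
\|u_k-\bar u\|\ge(\eta/5760)^{5(k+1)}\qquad\text{for all }k\ge0.
\]
This problem has a convex terminal cost and satisfies {\rm(A1)--(A4)} with $L=6$ and $\delta=1$.
\end{theorem}

The last sentence holds as soon as $\eta_0$ is small in terms of $\chi$. We first construct $D$ and $G$.

Choose times $0=t_0<t_1'<t_1<t_2'<t_2<\cdots$ increasing to $T$. Define events $\Omega=S_0\supset S_1'\supset S_1\supset S_2'\supset\cdots$ as follows. The event $S_j'$ is the intersection of $S_{j-1}$ with an event of probability $1/50$ determined by $W(t_j')-W(t_{j-1})$. The event $S_j$ is the intersection of $S_j'$ with an event of probability $1/4$ determined by $W(t_j)-W(t_j')$. Then $\P(S_j)=200^{-j}$, and the events
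\[
A_j'=S_{j-1}\setminus S_j',\qquad A_j=S_j'\setminus S_j\qquad(j\ge1)
\]
partition $\Omega$ up to a null set. Put
\[
D=\sum_{j\ge1}\1_{S_{j-1}}\1_{[t_{j-1},t_j')},\qquad G=1\text{ on }\bigcup_jA_j,\qquad G=\frac{41}8\text{ elsewhere}.
\]
Let $\cX=\{\int_0^TDu\,dW:u\in\cU\}$, a closed subspace of $L^2(\cF_T)$. For $s\in L^2(\cF_T)$, let $\cR s$ be the unique $\xi\in\cX$ such that $(1+G)\xi-s$ is orthogonal to $\cX$. The operator $\cR$ is linear and bounded.

The optimal control of \eqref{hard} vanishes on $\{D=0\}$, and $\|u\|^2=\E X(T)^2$ for such controls. Hence the optimal terminal state is the unique solution of
\begin{equation}\label{fix}
\xi=-\cR\big(\mathsf s\,\chi'(\xi-\mathsf z)\big).
\end{equation}
The next lemma says that a perturbation at one level is amplified at later levels and is hardly felt at earlier ones.

\begin{lemma}\label{resp}
Let $s$ be $\cF_T$-measurable with $0\le s\le\1_{A_l}$. There is an $\cF_{t_l'}$-measurable $\gamma$ on $S_l'$ such that $|\gamma|\le1$, $|3\gamma-\E_{t_l'}s|\le1/10$, and
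\[
\cR s=2^{j-l}\gamma\ \text{ on }A_j\ (j\ge l),\qquad|\cR s|\le100^{j-l}\ \text{ on }A_j\ (j<l).
\]
\end{lemma}

\begin{proof}
For $1\le j\le l$ put $v_j=2^{l-j}\E_{t_j'}s$ and $w_{j-1}=2^{l-j+1}\E_{t_{j-1}}s$. For $j>l$ put $v_j=w_{j-1}=0$. Then $v_j$ vanishes off $S_j'$, $w_j$ vanishes off $S_j$, and
\[
w_{j-1}=2\E_{t_{j-1}}v_j,\qquad v_j=\E_{t_j'}[s\1_{A_j}+w_j].
\]
For $j\le l$ we have $0\le v_j\le100^{j-l}$ and $0\le w_{j-1}\le100^{j-l}/25$. Starting from $x_0=0$, define
\[
\pi_{j-1}=6x_{j-1}-w_{j-1}\ \text{ on }S_{j-1},\qquad x_j=\tfrac13(\pi_{j-1}+v_j)\ \text{ on }S_j'.
\]
Thus $x_j=2x_{j-1}+(v_j-w_{j-1})/3$. By induction $|x_j|\le100^{j-l}$ for $j\le l$, and $x_j=2^{j-l}x_l$ for $j\ge l$. Moreover $|3x_l-v_l|=|\pi_{l-1}|\le\frac6{100}+\frac1{25}=\frac1{10}$.

Take $\gamma=x_l$. Define $\xi=x_j$ on $A_j$ and $\xi=\frac8{49}\pi_{j-1}$ on $A_j'$. It remains to prove $\xi=\cR s$. Put $\zeta=(1+G)\xi-s$, so that $\zeta=\pi_{j-1}$ on $A_j'$. We compute
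\begin{align*}
\E_{t_{j-1}}\big[x_j\1_{S_j'}+\xi\1_{A_j'}\big]&=\Big(\frac1{150}+\frac{49}{50}\cdot\frac8{49}\Big)\pi_{j-1}+\frac{w_{j-1}}6=x_{j-1}&&\text{on }S_{j-1},\\
\E_{t_j'}\big[\pi_j\1_{S_j}+\zeta\1_{A_j}\big]&=\frac14\cdot6x_j+\frac34\cdot2x_j-v_j=\pi_{j-1}&&\text{on }S_j'.
\end{align*}
Since $|x_j|+|\pi_j|=O(2^j)$ and $\P(S_j)=200^{-j}$, the variables $\xi,\zeta$ are square integrable and these identities can be iterated to the limit. We obtain
\[
\E\xi=0,\qquad\E_{t_j'}\xi=\E_{t_j}\xi=x_j\ \text{ on }S_j',\qquad\E_{t_{j-1}}\zeta=\E_{t_j'}\zeta=\pi_{j-1}\ \text{ on }S_{j-1}.
\]
Also, $\xi$ is known at time $t_j'$ on $A_j'$ and at time $t_j$ on $A_j$. So the integrand in the martingale representation of $\xi$ vanishes on $\{D=0\}$, and that of $\zeta$ vanishes on $\{D=1\}$. Hence $\xi\in\cX$ and $\zeta\perp\cX$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{chain}]
We use every $M$-th level, where $M$ is the least integer with $\Lambda:=2^M>2880/\eta$. Thus $\Lambda\le5760/\eta$. Write
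\[
\Gamma_i=A_{iM},\qquad\Sigma_i=S_{iM}',\qquad\mathcal H_i=\cF_{t_{iM}'}.
\]
By independence of the Brownian increments, $\P(\Gamma_i|\mathcal H_i)=\frac34\1_{\Sigma_i}$ and
\begin{equation}\label{spine}
\P(V|\Gamma_j)=\P(V|\Sigma_j)=\P(V|\Sigma_i)\qquad(V\in\mathcal H_i,\ j\ge i).
\end{equation}
We place one bump on each $\Gamma_i$, so that the first $i-1$ queries cannot see it.

{\it Step 1: the bumps.} We define recursively numbers $\theta_i\in\{\frac1{24},\frac2{24},\dots,1\}$, events $E_i\subset\Gamma_i$, and random variables $\gamma_i,z_i,\xi_i$. Given those with smaller index, put
\[
z_i=\eta\sum_{l<i}\theta_l\Lambda^{i-l}\gamma_l\ \text{ on }\Gamma_i,\qquad E_i=\Gamma_i\cap\bigcap_{l<i}\{|\xi_l-z_i|>3\}.
\]
Let $\gamma_i$ be given by Lemma \ref{resp} for $s=\1_{E_i}$. Run the method on the terminal cost
\[
g_{i-1}(x)=\tfrac12Gx^2-\eta\sum_{l<i}\theta_l\1_{E_l}\chi(x-z_l).
\]
Let $u_{i-1}$ be its control after $i-1$ answers. Let $\xi_i$ be the terminal point $\mathsf x(T)$ of its $i$-th query, or $0$ if it has stopped. The number $\theta_i$ is chosen last, in Steps 2 and 3.

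The final cost is $g_\infty$, which has the form in \eqref{hard}. For $j>l$, the $j$-th bump vanishes near $\xi_l$. By induction, the first $i-1$ answers are therefore the same for $g_{i-1}$ and for all later costs, including $g_\infty$. So $\xi_i$ and $u_{i-1}$ are what the method produces on $g_\infty$.

Put $\bar\xi=\eta\sum_l\theta_l\cR\1_{E_l}$. Lemma \ref{resp} gives
\begin{equation}\label{opt}
|\bar\xi-z_i-\eta\theta_i\gamma_i|\le\eta\sum_{l>i}100^{-M(l-i)}\le\frac\eta{200}\qquad\text{on }\Gamma_i.
\end{equation}
In particular $\chi'(\bar\xi-z_i)=1$ on $\Gamma_i$. Thus $\bar\xi$ solves \eqref{fix} and is the optimal terminal state.

{\it Step 2: many bumps remain effective.} Put $V_0=\Omega$, $a_0=1$, and
\[
V_i=V_{i-1}\cap\Sigma_i\cap\{\gamma_i\ge1/20\}\in\mathcal H_i,\qquad a_i=\P(V_i|\Sigma_i).
\]
These do not depend on $\theta_i$. For $j>i$, define on $\Gamma_j$ the interval
\[
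I_j^i=\Big\{x:\Big|x-\eta\sum_{l\le i}\theta_l\Lambda^{j-l}\gamma_l\Big|\le3\Lambda^{j-i-1}\Big\}.
\]
Then $I_j^{j-1}=[z_j-3,z_j+3]$, and $I_j^i\subset I_j^{i-1}$ because $\eta+3/\Lambda\le3$. On $V_i$, the $24$ intervals $I_j^i$ for the possible values of $\theta_i$ are disjoint, because $\eta\Lambda/480>6$. Define $\Psi_0=0$ and
\[
\Psi_i=\sum_{j>i}2^{i-j}\sum_{l\le i}\P\big(V_i\cap\{\xi_l\in I_j^i\}\,\big|\,\Gamma_j\big).
\]
We keep $\Psi_i\le a_i/8$ at every stage. Suppose that this holds for $i-1$.

On $\Sigma_i\cap\{\gamma_i<1/20\}$, Lemma \ref{resp} gives $\P(E_i|\mathcal H_i)<1/4$, so that $\P(\Gamma_i\setminus E_i|\mathcal H_i)>1/2$. Using \eqref{spine} and the term $j=i$ of $\Psi_{i-1}$, we get
\[
a_{i-1}-a_i\le2\P(V_{i-1}\setminus E_i\,|\,\Gamma_i)\le4\Psi_{i-1}\le a_{i-1}/2.
\]
Hence $a_i\ge a_{i-1}/2$. By disjointness and nesting, the sum of $\Psi_i$ over the $24$ values of $\theta_i$ is at most
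\[
2\Psi_{i-1}+a_i\le\tfrac32a_i.
\]
Here $2\Psi_{i-1}$ accounts for the queries $l<i$, and $a_i$ for the query $l=i$. So at least $12$ values of $\theta_i$ give $\Psi_i\le a_i/8$. We choose $\theta_i$ among these. It follows that $a_i\ge2^{-i}$ for all $i$.

{\it Step 3: the error.} Two of these $12$ values differ by at least $11/24$. Let $\zeta$ be the terminal state of $u_{i-1}$, and let $Q=\Gamma_i\cap V_i$. Since $\gamma_i\ge1/20$ on $Q$, the triangle inequality shows that one of the two values satisfies
\[
\|(\zeta-z_i-\eta\theta_i\gamma_i)\1_Q\|_2\ge\frac{11\eta}{960}\P(Q)^{1/2}\ge\frac\eta{100}\P(Q)^{1/2}.
\]
We take that value. Now $\P(Q)=a_i\P(\Gamma_i)\ge2^{-i}200^{-iM}\ge2^{-i}\Lambda^{-8i}$. By the It\^o isometry and \eqref{opt},
\[
\|u_{i-1}-\bar u\|\ge\|\zeta-\bar\xi\|_2\ge\frac\eta{200}\,2^{-i/2}\Lambda^{-4i}\ge(\eta/5760)^{5i}.\qedhere
\]
\end{proof}

\begin{remark}
Iterating \eqref{fix} keeps the Hessian of the unperturbed problem and converges with ratio $O(\eta)$. So for small $\eta$, no use of new Hessians improves the worst-case exponent by more than a fixed factor.

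The cause is the unbounded gain noted in \cite{SXY}. The computation in Lemma \ref{resp} with $s=0$ and $x_0\ne0$ shows that the optimal state of the unperturbed LQ problem ends at $2^jx_0$ on $A_j$. Its moments of order $p\ge\log_2200$ are infinite, which a bounded gain would not allow.
\end{remark}

\section{The Sharp Orders of Complexity}\label{sec-main}

Fix $T,n,m,L,\delta$, and let $\sP$ be the class of problems satisfying (A1)--(A3). We consider three subclasses: $\sP_{\rm q}$, where (A4) holds; $\sP_{\rm s}$, where $D=0$; and $\sP_{\rm a}$, where $D=0$ and $\sigma$ does not depend on $x$.

For a class $\mathscr C$, consider the methods that stop on every problem in $\mathscr C$ with a control within $\e$ of $\bar u$. Let $\mathsf N(\mathscr C,\e)$ be the infimum over these methods of the worst-case depth. Define $\mathsf W(\mathscr C,\e)$ in the same way for the work. The sign $\asymp$ means equality up to constant factors.

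\begin{theorem}\label{main}
Let $T>0$, $n,m\ge1$, $L\ge6$ and $0<\delta\le1/2$. As $\e\downarrow0$,
\begin{gather*}
\mathsf N(\sP_{\rm a},\e)\asymp\log\log\frac1\e,\qquad\mathsf N(\sP_{\rm s},\e)\asymp\sqrt{\log\frac1\e},\qquad\mathsf N(\sP_{\rm q},\e)\asymp\mathsf N(\sP,\e)\asymp\log\frac1\e,\\
\mathsf W(\sP_{\rm q},\e)\asymp\log\log\frac1\e,\qquad\mathsf W(\sP,\e)\asymp\log\frac1\e.
\end{gather*}
\end{theorem}

The lower bounds not covered by Theorem \ref{chain} use a one-dimensional resisting oracle. Let $0<\eta\le1/5$ and $\chi_0(v)=\chi(3v)/3$. A {\it position} is a triple $(\phi,z,r)$ of a function, a point and a radius. We start from $(0,z_0,r_0)$. A {\it move against} $v\in\R$ replaces $(\phi,z,r)$ by
\[
\phi^+=\phi-d\,r\,\chi_0\Big(\frac{\cdot-z}r\Big),\qquad z^+=z+d,\qquad r^+=\frac\eta5\mu(r),
\]
where $d\in\{\pm5r^+,\pm10r^+\}$ is such that $|v-z^+|>2r^+$. At most one value of $d$ is excluded, so both signs are available. Let $r_j$ be the radius after $j$ moves.

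\begin{lemma}\label{hide}
After finitely or infinitely many moves, the final or limiting pair $(\phi,z)$ has the following properties.
\begin{enumerate}
\item[\rm(i)] $\phi$ is $C^2$ and vanishes outside $(z_0-r_0,z_0+r_0)$. Its second derivative is bounded by $K\eta$ and is $K\eta$-Lipschitz.
\item[\rm(ii)] $z-z_0+\phi'(z)=0$.
\item[\rm(iii)] If the $j$-th move was against $v$, then later moves do not change $\phi$ near $v$, and $|v-z|\ge r_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The term added in a move is supported in $(z-r,z+r)$. It has slope $-d$ on $[z-\frac23r,z+\frac23r]$, and this interval contains $[z^+-r^+,z^++r^+]$. So the intervals are nested, which gives (iii). Summing the slopes gives (ii). The second derivatives of the added terms have disjoint supports. The second and third derivatives of a term are bounded by $K\eta\mu(r)/r\le K\eta(1\wedge r)$ and $K\eta\mu(r)/r^2\le K\eta$. Since $r_j\to0$, this gives (i).
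\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
{\it Step 1: bounds from the previous sections.} Gradient steps give $\mathsf W(\sP,\e)\le\mathsf N(\sP,\e)\le K\log(1/\e)$. In \eqref{r1}, a choice of $k$ of order $2^j$ makes the error at most $\exp(-4^j)$. In \eqref{r2}, a choice of $k$ of order $j+1$ makes it at most $\exp(-2^j)$. These give the upper bounds for $\sP_{\rm s}$ and $\sP_{\rm a}$. Theorem \ref{replan} bounds $\mathsf W(\sP_{\rm q},\e)$ from above.

For lower bounds, scalar examples suffice: let the other state coordinates stay at $0$, and give each other control coordinate the cost $\frac12u_i^2$. Theorem \ref{chain} with a fixed $\eta$ then gives $\mathsf N(\sP,\e)\ge\mathsf N(\sP_{\rm q},\e)\ge c\log(1/\e)$.

{\it Step 2: playing against a method.} In the examples below, the unknown part of the cost is a function $\phi$ as in Lemma \ref{hide}. It is either a function of the control attached to each $(t,\omega)$, or a function of the terminal state attached to each $\omega$. We fix $\eta$ small, depending only on $T$.

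When the method makes a query, we move against the queried point wherever the query is active, and answer with the current $\phi$. When it stops, we make a last move against its control, or against its terminal state in the second case. Unless stated otherwise we take the smallest admissible $d$, which preserves measurability.

By Lemma \ref{hide}(iii), all answers are correct for the final $\phi$. The method does stop, since otherwise it would not stop on the limiting problem. Let $N=\#\{i:\tau_i<T\}$. Wherever we play, the output is then at distance at least $r_{N+1}$ from $z$. The variable $N$ is at most the depth, and $\P(N\le2w)\ge1/2$ if the work is at most $w$. The recursion for the radii gives
\begin{equation}\label{radii}
r_j=(\eta/5)^{2^j-1}\ \text{ if }r_0=1,\qquad r_j\ge1\ \text{ if }r_0\ge(5/\eta)^j.
\end{equation}

{\it Step 3: the classes $\sP_{\rm a}$ and $\sP_{\rm s}$.} For $C\in\{0,1\}$ consider
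\[
dX=u\,dt+CX\,dW,\quad X(0)=1,\qquad g=0,\qquad f=\tfrac12u^2+\psi(x/\Phi(t))\,\phi(u).
\]
Here $\Phi(t)=\exp(CW(t)-C^2t/2)$, and $\psi\in C_c^\infty(0,2)$ equals $1$ on $[\frac12,\frac32]$. We play on $\{\Phi\ge1\}$ with $z_0=0$ and $r_0=\Phi$. Elsewhere $\phi=0$ and $z=0$.

By Lemma \ref{hide}, $|\phi|\le K\eta\Phi^2$ and $|\phi'|+|z|\le K\eta\Phi$. So the Hessian of the last term of $f$ is bounded by $K\eta$ and is $K\eta$-Lipschitz. This term vanishes near the origin. Hence (A1)--(A3) hold for small $\eta$.

The state of the control $z$ is $\Phi(1+\int_0^\cdot z\Phi^{-1}dt)$, which lies between $\frac12\Phi$ and $\frac32\Phi$. Along it $f_x=0$, and $f_u=0$ by Lemma \ref{hide}(ii). So $\bar u=z$.

Let the depth be at most $k$. If $C=0$, then \eqref{radii} bounds the error below by $\sqrt T(\eta/5)^{2^{k+1}}$. If $C=1$, the squared error is at least
\[
\int_0^T\P\big(\Phi(t)\ge(5/\eta)^{k+1}\big)dt\ge e^{-K(k+1)^2}.
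\]
These are the lower bounds for $\sP_{\rm a}$ and $\sP_{\rm s}$.

{\it Step 4: work in $\sP_{\rm q}$.} Take $dX=u\,dW$, $X(0)=0$, $f=\frac12u^2$ and $g=\phi$, with $z_0=0$ and $r_0=1$. Then $J(u)=\E[\frac12X(T)^2+\phi(X(T))]$.

In each move, use the smallest positive admissible $d$ on $\{W(T)\le a\}$ and the largest negative one elsewhere, with $d=0$ where no move is made. By continuity, $a$ can be chosen so that $\E d=0$. Hence $\E z=0$, and $z$ is an attainable terminal state. It minimizes $\frac12x^2+\phi(x)$ for each $\omega$, so it is optimal. By \eqref{radii}, work $w$ leaves an error of at least $2^{-1/2}(\eta/5)^{2^{2w+1}}$.

{\it Step 5: work in $\sP$.} Let $\vartheta$ be the exit time of $\int_0^ts^{-1/3}dW(s)$ from $(-1,1)$, and put $\xi=\int_0^{\vartheta\wedge T}s^{-1/3}dW(s)$. Take $dX=u\,dW$, $X(0)=0$, $g=-\xi x$ and $f=\frac12u^2+\phi(u)$. Play on $\{0<t\le\vartheta\}$ with $z_0=r_0=t^{-1/3}$, and put $\phi=0$ and $z=z_0=0$ elsewhere.

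Then $\phi(0)=\phi'(0)=0$, and (A1)--(A3) hold. Also $F(u)=u+\phi'(u)-z_0$, so $\bar u=z$. Choose $t_*\in(0,T]$ with $\P(\vartheta\ge t_*)\ge3/4$. By \eqref{radii}, work $w$ leaves a squared error of at least $\frac14\min\{t_*,(\eta/5)^{6w+3}\}$. This gives the last lower bound.
\end{proof}

\section{An Illustrative Example}\label{sec-ex}

Some safeguard, such as re-planning, is needed even for deterministic data and for starting points that are uniformly close to $\bar u$.

\begin{example}
Let $dX=u\,dW$, $X(0)=0$ and $f=\frac12u^2$. Let $g$ be smooth, even and convex, with $g'=1$ on $[\frac12,\infty)$. Then (A1)--(A4) hold and $\bar u=0$.

Controls correspond isometrically to centered terminal states $\xi$, and $J=\E[\frac12\xi^2+g(\xi)]$. The quadratic model at $\xi$ is minimized pointwise by $\mathsf n(\xi)$, where
\[
\mathsf n(x)=x-\frac{x+g'(x)}{1+g''(x)}.
\]
If $\xi$ is an odd function of $W(T)$, then so is $\mathsf n(\xi)$. Hence $\mathsf n(\xi)$ is centered, and it is the Newton step from $\xi$.

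Start from the constant control $u_0\equiv a\ne0$. We have $\mathsf n(x)=-\operatorname{sgn}x$ for $|x|\ge\frac12$. So on $\{|aW(T)|\ge\frac12\}$ the terminal states of the Newton iterates alternate between $1$ and $-1$. Thus
\[
\|u_k-\bar u\|^2\ge\P\big(|aW(T)|\ge\tfrac12\big)>0\qquad\text{for all }k\ge1,
\]
however small $a$ is. In contrast, the iteration of Theorem \ref{replan} converges from a whole neighborhood of $\bar u$ in $\cU$.
\end{example}

\section{Concluding Remarks}\label{sec-end}

Under (A1)--(A3), the three orders of depth reflect how the linearized system amplifies errors. The bounds $\kappa(p)$ on its $L^p$ norms grow polynomially in $p$ for additive noise and exponentially for state-dependent noise. For a controlled diffusion these norms can be infinite. Some moment above the second always survives, and under (A4) this is enough for re-planning to give the optimal work.

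The results have the following limits. Depth and work count LQ problems, and the numerical cost of solving each one is not included. The lower bounds use random costs in an essential way, because one query along a nondegenerate trajectory can reveal a deterministic cost completely. They do not apply to methods such as policy iteration, which evaluate the cost at all states at once. The examples for $\sP_{\rm s}$ and $\sP_{\rm a}$ are not quadratic in the control, so the exact depth for $\sP_{\rm s}\cap\sP_{\rm q}$ is not determined here. Finally, both algorithms use convexity on all of $\cU$, since their iterates may be far from the optimum on rare events.

\end{document}
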